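# A sharp threshold for tree reconstruction when the substitution model is only approximately correct

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when an evolutionary tree can be recovered from sufficiently many independent sites if substitution probabilities may depend slightly, but otherwise arbitrarily, on the unobserved history of a lineage. The permitted deviation must not shrink as the tree grows, and root probabilities are assumed to be bounded away from zero. For the symmetric $r$-state model with mutation probabilities in $[p_-,p_+]$, where $p_->0$, a consistent method exists if $p_+<p_r:=(r-1)/(r+2\sqrt{r-1})$. None exists if $p_+>p_r$ and $p_-$ is small enough. For two states, $p_+<1/4$ is necessary and sufficient. For general Markov matrices with entries and determinants bounded away from zero, $p_+<1/4$ is sufficient, and this restriction can be dropped if the deviations consist only of differences between sites.

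**Key words.** Trees, statistical consistency, identifiability, model misspecification, phase transitions.

**AMS subject classifications.** 05C05, 60K35, 92D15

## 1 Preliminaries

A tree reconstruction method is *statistically consistent* if the probability that it returns the true tree tends to 1 with the number of sites. Proofs of consistency usually assume that a substitution model holds exactly. Real sites differ from each other, and their behaviour depends on inherited features that we do not observe. We ask whether consistency survives when such effects are weak.

Let $T$ be a *fully resolved* tree (all degrees are 1 or 3) with leaf set $\mathcal L$, where $|\mathcal L|=n\ge4$. Root $T$ at an interior vertex, or at a new vertex subdividing an edge, and direct the edges away from the root. Only the unrooted tree is to be recovered. Let $S$ be a set of $r\ge2$ states and fix $\alpha\in(0,1/r]$. We write $\mathbf e_s$ for the unit vectors of $\mathbb R^S$ and $\|\cdot\|$ for the $\ell_1$ norm.

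A *reference* assigns a stochastic matrix $M_e$ to each edge. A stochastic matrix is *$\alpha$-regular* if its entries and the absolute value of its determinant are all at least $\alpha$. In the $N_r$ *model* the root state is uniform, and $M_e$ has diagonal entries $1-p(e)$ and off-diagonal entries $p(e)/(r-1)$. For $0<p_-\le p_+<(r-1)/r$, let $N_r[p_-,p_+]$ be the set of these matrices with $p_-\le p(e)\le p_+$.

Now give each vertex a pair $Z_v=(Y_v,H_v)$, where $Y_v\in S$ and $H_v$ is a *hidden state* in any measurable space. The pairs are generated from the root outwards. Each child of $u$ draws its pair, independently, from a distribution determined by the edge and by $Z_u$. We call this process an *$\varepsilon$-perturbation* of the reference if each state in $S$ has probability at least $\alpha$ at the root, and

$$\big\|\,\mathbb P(Y_v=\cdot\mid Z_u=(y,h))-M_e(y,\cdot)\big\|\le\varepsilon$$

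for every edge $e=(u,v)$ and every $(y,h)$. We observe only the character $(Y_x)_{x\in\mathcal L}$.

The hidden state might record a rate class, a covarion switch, the genetic background, or all ancestral states of the site. In particular, $Y$ need not be a Markov process. If $H_v$ is the same at all vertices, we call the perturbation a *mixture*.

A set $\mathcal M$ of matrices is *stable* if there is an $\varepsilon>0$, **independent of $n$**, and a method that is consistent whenever the sites are independent $\varepsilon$-perturbations of one reference with matrices in $\mathcal M$. The rooted tree and the reference are unknown, and each site may follow its own perturbation. If this holds when only mixtures are allowed, $\mathcal M$ is *stable under mixtures*.

Stability does not follow from continuity. Correlations across a deep edge decay exponentially with its depth, whereas one inherited coin toss can create a covariance of order $\varepsilon^2$ between leaves at any distance.

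Felsenstein [6] showed that parsimony and compatibility can be inconsistent under $N_2$. Steel [17] gave conditions for their consistency on arbitrary trees. For instance, compatibility succeeds under $N_2$, for every $n$, if $p(e)$ is a constant no larger than $0.087$. He asked for necessary and sufficient conditions to be brought closer together. If the model is exact, likelihood needs no such bound [2].

Unrestricted mixtures can make different trees indistinguishable [10], [19], [20]. The known positive results cover mixtures within models that have suitable linear invariants [18], [20], generic parameters with a limited number of hidden states or classes [1], [14], and rate variation on large trees [12]. None of these permits arbitrary hidden states.

We show that stability of the $N_r$ model has a threshold at

$$p_r:=\frac{r-1}{r+2\sqrt{r-1}}.$$

Thus $p_2=1/4$, and $p_4\approx0.402$ for the Jukes–Cantor model. The set $N_r[p_-,p_+]$ is stable if $p_+<p_r$. If $p_+>p_r$ and $p_-$ is small enough (any $p_-$ will do when $r=2$), an arbitrarily weak perturbation on one tree can reproduce exactly the unperturbed distribution of another. We also give two stability results for general $\alpha$-regular matrices.

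## 2 Sufficient conditions for stability

We compare two processes with nearly the same leaf distribution. We find a small subtree common to both trees, replace it by a single leaf, and repeat.

Recursive estimation of ancestral states was used for tree reconstruction in [3], [11], and for comparing two trees in [15]. The idea of restoring accuracy at each stage goes back to von Neumann [13]. Our replacements are linear maps with coefficients of both signs, so we need a class of processes that allows signed vectors at the leaves.

Throughout this section $\delta>0$ is sufficiently small and $\varepsilon=\delta^2$. Constants in $O(\cdot)$ depend only on $r$, $\alpha$ and any subscripts. Neither they nor $\delta$ depend on $n$.

**Definitions.** A *system* consists of the following.

- A rooted tree with a reference. Edges into non-leaf vertices carry $\alpha$-regular matrices. The edge into a leaf $x$ carries a product $M_x$ of one, two or three such matrices.
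- An $\varepsilon$-perturbation $(Z_v)$ on the non-leaf vertices.
- For each leaf $x$ and each $\sigma\in S$ (called a *view*), a real matrix $R_x^\sigma$ and real vectors $N_x^\sigma(z)$, indexed by the values $z=(y,h)$ at the parent of $x$. These vectors and the rows of $R_x^\sigma$ sum to 1, and

$$\|R_x^\sigma-M_x\|\le\sqrt\delta,\qquad \|N_x^\sigma(z)-R_x^\sigma(y,\cdot)\|\le\delta. \tag{1}$$

Each choice of views $(\sigma_x)$ gives a *law*, namely the signed measure

$$\mathbb E\bigotimes_{x\in\mathcal L}N_x^{\sigma_x}(Z_{\mathrm{parent}(x)})$$

on $S^{\mathcal L}$. The *discrepancy* of two systems on $\mathcal L$ is the largest $\ell_1$ distance between corresponding laws. An $\varepsilon$-perturbation of an $\alpha$-regular reference is a system: take $R_x^\sigma=M_x$ and $N_x^\sigma(z)=\mathbb P(Y_x=\cdot\mid z)$.

The *reference chain* is the Markov process with the matrices $M_e$ and the same root distribution as $Y$. The *ideal laws* are obtained by replacing $Y$ by this chain and $N_x^\sigma(y,h)$ by $R_x^\sigma(y,\cdot)$. We will use the following fact.

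**(F)** *On a set of leaves spanning at most $k$ edges, the marginal of each law is within $O_k(\delta)$ of the ideal marginal, and hence within $O_k(\sqrt\delta)$ of the marginal of the reference chain.*

To see this, note that each $M_e$ contracts differences of probability vectors by a factor of at most $1-\alpha$. So the distribution of every $Y_v$ is within $\varepsilon/\alpha$ of its reference value. Now condition on the pair at the top vertex of the span, and replace the at most $k$ transitions below it one at a time, starting from the leaves.

For the reference chain, let $J_{uv}$ be the joint distribution matrix at vertices $u,v$, and let $D_u$ be the diagonal matrix of the marginal at $u$. All marginal probabilities are at least $\alpha$. The distance

$$d(u,v):=-\log|\det J_{uv}|+\tfrac12\log\det D_u+\tfrac12\log\det D_v$$

is additive along paths [9], [16]. On an edge $e$ it is at least $-\frac12\log|\det M_e|\ge\alpha/2$, and it is $O(1)$.

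In the next three lemmas we are given two systems, on trees $T$ and $T'$, with discrepancy at most $\delta$. Primes refer to the second system, and diameters count edges.

**Lemma 1** *For each $\ell$ there is an $\ell'$ such that the following holds for small $\delta$. If a set of leaves has diameter at most $\ell$ in one tree, then it has diameter at most $\ell'$ in the other. Moreover $d-d'=O_\ell(\sqrt\delta)$ on this set, and $T$ and $T'$ induce the same tree on it.*

*Proof:* Suppose $x,y$ are at most $\ell$ edges apart in $T$, and fix any views. By (F), their marginal in either system has determinant at least $c(\ell)>0$ in absolute value.

Suppose they are more than $2k$ edges apart in $T'$. Then one of them, say $y$, is more than $k$ edges below their last common ancestor. Condition on the pair at the vertex $k$ edges above $y$. The marginal on $x,y$ then factorizes. Its $y$-factor is within $2(1-\alpha)^k+O_k(\sqrt\delta)$ of a vector that does not depend on the conditioning. So the marginal is within $O((1-\alpha)^k)+O_k(\sqrt\delta)$ of a matrix of rank one. For large $k=k(\ell)$ and small $\delta$, this is a contradiction.

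Thus (F) applies in both trees, and $d(x,y)-d'(x,y)=O_\ell(\sqrt\delta)$. Since edge lengths are at least $\alpha/2$, the four-point condition shows that all induced quartet trees agree. □

We use Lemma 1 for only finitely many values of $\ell$. Fix $\beta\in\{2,5\}$. A *cluster* is the set of leaves on one side of an edge. A *twig* is a cluster that is minimal among those with at least $\beta$ leaves, so it has at most $2\beta-2\le8$ leaves. Write $T[X]$ for the subtree spanned by $X$.

**Lemma 2** *Either $T=T'$, or there is a set $X$ such that:*

1. *$X$ is a twig of both trees, with the same rooted, leaf-labelled shape;*
2. *neither $T[X]$ nor $T'[X]$ contains the root of its tree;*
3. *some leaf $x_0\notin X$ is within $O(1)$ edges of $X$ in both trees.*

*Proof:* If $n\le16$, Lemma 1 gives $T=T'$. So let $n>16$. Distinct twigs of one tree are then disjoint. By symmetry we may assume that $T$ has $t$ twigs and $T'$ has at most $t$.

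Let $V_j$ be the set of vertices of the unrooted tree $T'$ that are at least $j$ edges from every leaf. Each of the three branches at a vertex of $V_4$ has at least eight leaves, so contains a twig. Such a vertex therefore has degree 3 in the subtree spanned by one leaf from each twig, and so $|V_4|\le t$. Every vertex of $V_{j+1}$ has degree 3 in the forest induced by $V_j$, so $|V_{j+1}|\le|V_j|/2$. Hence $|V_8|\le t/16$.

Call a branch at a vertex $u$ of $T'$ *deep* if all its leaves are at least 16 edges from $u$. A deep branch contains $2^7$ vertices at distance 8 from $u$, all in $V_8$. Any vertex has at most $3\cdot2^7$ vertices at distance 8. So there are at most $3t/16$ deep branches.

Suppose $t\le5$, so that there are none. For each interior edge of $T'$, choose a nearest leaf in each of the four adjoining branches, breaking ties by a fixed order. These quartets have bounded diameter, so $T$ and $T'$ agree on them by Lemma 1. Erdős, Steel, Székely and Warnow [4] proved that a fully resolved tree is the only tree displaying these *representative* quartets of its own. Hence $T=T'$.

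Now suppose $t\ge6$. For twigs $X$ of $T$, the subtrees $T'[X]$ have bounded diameter by Lemma 1. They are also vertex-disjoint. Indeed, if $T'[X_1]$ met $T'[X_2]$, then $X_1\cup X_2$ would have bounded diameter. By Lemma 1, an edge would then separate $X_1$ from $X_2$ in $T'$, as one does in $T$, which is a contradiction.

Consequently at most two twigs of $T$ violate (2) of the lemma, and at most $3t/16$ have a deep branch hanging from $T'[X]$. Since $2+3t/16<t$, some twig $X$ does neither.

Let $v$ be the top vertex of $T[X]$, and choose $a,b\in X$ below different children of $v$. Consider any branch hanging from $T'[X]$, attached at $u$. It contains a leaf $x_0$ within 15 edges of $u$. Apply Lemma 1 to $X\cup\{x_0\}$. It shows that $u$ lies on the path from $a$ to $b$ in $T'$, and that

$$d'(a,u)=\tfrac12\big(d'(a,b)+d'(a,x_0)-d'(b,x_0)\big)=d(a,v)+O(\sqrt\delta).$$

Edge lengths are at least $\alpha/2$, so only one vertex of that path can satisfy this. Thus exactly one branch hangs from $T'[X]$, and $X$ is a cluster of $T'$. Its rooted shapes agree because the trees agree on $X\cup\{x_0\}$. □

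We identify corresponding vertices of $T[X]$ and $T'[X]$. For a leaf $x$ below $v$, with a given view $\sigma$, let $Q_{vx}$ be the product of the reference matrices from $v$ to $x$, with $R_x^\sigma$ in place of $M_x$.

**Lemma 3** *Let $X$ be as in Lemma 2, let $x,y\in X$ be distinct leaves with last common ancestor $v$, and fix their views. Then there is a permutation matrix $\Pi$ with*

$$Q'_{vx}=\Pi Q_{vx}+O(\delta),\qquad Q'_{vy}=\Pi Q_{vy}+O(\delta).$$

*Proof:* This is a quantitative form of Chang's three-leaf argument [2]. The ideal marginal on $x,y,x_0$ has the form

$$\sum_s\pi(s)\,A_1(s,\cdot)\otimes A_2(s,\cdot)\otimes A_3(s,\cdot),$$

where $\pi\ge\alpha$, $A_1=Q_{vx}$ and $A_2=Q_{vy}$. Each $A_i$ has row sums 1, and both $A_i$ and $A_i^{-1}$ are $O(1)$. The same holds in the second system. By (F), the two tensors differ by $O(\delta)$.

Put $B_i=A_i'A_i^{-1}$, apply the matrices $A_i^{-1}$ to both tensors, and fix the third coordinate at $k$. This gives

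$$B_1^{\mathsf T}\,\mathrm{diag}_s\big(\pi'(s)B_3(s,k)\big)\,B_2=\pi(k)\,\mathbf e_k\otimes\mathbf e_k+O(\delta).$$

The diagonal matrix is therefore within $O(\delta)$ of a matrix of rank one. So in each column of $B_3$, all entries but one are $O(\delta)$. Since the rows sum to 1, $B_3$ is within $O(\delta)$ of a permutation matrix. By symmetry, so are $B_1$ and $B_2$. The three permutations coincide, since otherwise the second transformed tensor would have an off-diagonal entry of size at least $\alpha-O(\delta)$. □

Call a family of systems *reducible* if the following holds for some constant $C\ge1$. Whenever two members have discrepancy at most $\delta$ and $X$ is as in Lemma 2, there are members on the two trees obtained by replacing $X$ with a single leaf, whose discrepancy is at most $C$ times the original one.

**Corollary 1** *If a reducible family contains all $\varepsilon$-perturbations of references from $\mathcal M$, then $\mathcal M$ is stable. The corresponding statement holds for mixtures.*

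*Proof:* By Lemma 2 and induction on $n$, two members with discrepancy at most $\delta C^{-n}$ have the same tree. Let $\mathcal K(T)$ be the set of leaf distributions of all permitted perturbations on $T$, over all rootings and references. For different trees, these sets are at distance at least $\delta C^{-n}$.

The average of the distributions of $k$ sites lies in $\mathcal K(T)$, because a uniformly chosen site index can be included in the hidden state. By independence, the expected distance from this average to the observed character frequencies is at most $(r^n/k)^{1/2}$. So it is consistent to choose a tree whose set $\mathcal K(T)$ is nearest to the observed frequencies. □

Our first main result is the following.

**Theorem 1**

1. *If $p_+<p_r$, then $N_r[p_-,p_+]$ is stable.*
2. *If $p_+<1/4$, the set of $\alpha$-regular matrices with all diagonal entries at least $1-p_+$ is stable.*
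3. *The set of all $\alpha$-regular matrices is stable under mixtures.*

**Remark:** The threshold has a simple explanation for two states. Suppose each child of a vertex supplies an estimate of the indicator that the vertex is in state $t$. To first order, the product of the two estimates is affected by their errors only if the vertex really is in state $t$. If the parent of the vertex is in the other state, this has probability $p$. There are two errors, and undoing the edge above divides by $1-2p$. So errors are multiplied by $2p/(1-2p)$, which is less than 1 precisely when $p<1/4$.

**Proof of Theorem 1** *Parts 1 and 2:* We establish a statement that implies both.

**Claim:** *Let $\mathcal M$ be a set of $\alpha$-regular matrices. Suppose there are weights $w_s>0$ and a number $\lambda<1$ such that every $M\in\mathcal M$ satisfies*

$$M(t,t)\ge M(s,t)+\alpha\qquad(s\ne t), \tag{2}$$

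$$2\sum_t w_t\,M(s,t)\,\big|M^{-1}(t,s)-M^{-1}(s,s)\big|\le\lambda w_s\qquad(s\in S). \tag{3}$$

*Then $\mathcal M$ is stable.*

Scale the weights so that $w_s\le1/8$, and allow $\delta$ to depend on them and on $\lambda$. For $z=(y,h)$ put

$$\eta_x^\sigma(z):=N_x^\sigma(z)(R_x^\sigma)^{-1}-\mathbf e_y .$$

This vector is $O(\delta)$ by (1). Consider the family of systems whose reference matrices all lie in $\mathcal M$ and which satisfy

$$|\eta_x^\sigma(z)(\sigma)|\le w_\sigma\delta\qquad\text{whenever }y=\sigma. \tag{4}$$

It contains all $\varepsilon$-perturbations, since for these $\eta=O(\delta^2)$. We show that it is reducible, with $\beta=2$.

Let $X=\{a,b\}$, with parent $v$. The permutations in Lemma 3 are the identity, because by (1) and (2) each column of $R_a^\sigma$ and of $R_a'^{\,\sigma}$ has its maximum on the diagonal, by a margin of at least $\alpha/2$.

In *both* systems, let $A^t(z)$ and $B^t(z)$ be obtained from $N_a^t(z)$ and $N_b^t(z)$ by multiplying by the inverses of the matrices $R_a^t$ and $R_b^t$ of the *first* system. By Lemma 3, in either system,

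$$A^t(z)=\bar A^t(y,\cdot)+\eta_a^t(z)+O(\delta^2),$$

where $\bar A^t=I+O(\delta)$ does not depend on $z$, and $\eta$ is that system's own error vector. The same holds for $B^t$.

For each $s\in S$, define a vector $F^s(z)$ by

$$F^s(z)(t):=A^t(z)(t)\,B^t(z)(t)\quad(t\ne s),\qquad F^s(z)(s):=1-\sum_{t\ne s}F^s(z)(t).$$

Define $\bar F^s(y,\cdot)$ in the same way from $\bar A^t(y,\cdot)$ and $\bar B^t(y,\cdot)$. Then $\bar F^s=I+O(\delta)$. When we expand the product in coordinate $t\ne s$, the terms involving $\eta$ are $O(\delta^2)$ unless $t=y$. Hence

$$F^s(z)=\bar F^s(y,\cdot)+c(z)(\mathbf e_y-\mathbf e_s)+O(\delta^2), \tag{5}$$

where $c(z)=\eta_a^y(z)(y)+\eta_b^y(z)(y)$. By (4), $|c(z)|\le2w_y\delta$.

In either system, let $u$ be the parent of $v$ and let $M$ be that system's matrix on the edge $(u,v)$. Delete $a$ and $b$, and make $v$ a leaf with

$$M_v:=M,\qquad R_v^s:=M\bar F^s,\qquad N_v^s(z):=\mathbb E\big[F^s(Z_v)\mid Z_u=z\big].$$

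For a value $z=(y,h)$ at $u$, equation (5) and $\varepsilon=\delta^2$ give

$$N_v^s(z)-R_v^s(y,\cdot)=\sum_tM(y,t)\,c_t\,(\mathbf e_t-\mathbf e_s)+O(\delta^2), \tag{6}$$

for numbers $c_t$, depending on $z$, with $|c_t|\le2w_t\delta$. The right side has norm at most $\delta/2+O(\delta^2)$, and $R_v^s=M+O(\delta)$. So (1) holds for the new leaf.

When $y=s$, multiply (6) by $(R_v^s)^{-1}=M^{-1}+O(\delta)$ and use (3). We obtain

$$|\eta_v^s(z)(s)|\le\lambda w_s\delta+O(\delta^2)\le w_s\delta,$$

which is (4).

Finally, $F^s$ is a linear function of the tensors $N_a^t\otimes N_b^t$, $t\in S$, since the constant 1 is the sum of the entries of any one of them. This function has bounded coefficients and is the same in both systems. Given $Z_u$, the pair $Z_v$ is independent of the pairs at all other non-leaf vertices. So the new laws arise from the old laws by applying this function, and the discrepancy grows by a factor $O(1)$. Corollary 1 now proves the Claim.

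For Part 2, take $w_s=1$. Condition (2) is clear. The vector $\xi=(\mathbf e_t-\mathbf e_s)M^{-1}$ sums to zero, and $2\ge\|\xi M\|\ge(1-2p_+)\|\xi\|$. Hence $|\xi(s)|\le1/(1-2p_+)$, and (3) holds with $\lambda=2p_+/(1-2p_+)<1$.

For Part 1, keep one state and merge the other $r-1$ into a second state. The information discarded can be placed in the hidden state. We obtain an $\varepsilon$-perturbation of a two-state reference with matrices

$$\begin{pmatrix}1-p&p\\ p/\kappa^2&1-p/\kappa^2\end{pmatrix},\qquad\kappa:=\sqrt{r-1}.$$

Their determinant is $\theta=1-rp/(r-1)$. After decreasing $\alpha$, they are $\alpha$-regular and satisfy (2). With weights $(\kappa,1)$, both inequalities in (3) reduce to $\lambda(p)\le\lambda$, where

$$\lambda(p):=\frac{2p}{\kappa\theta}. \tag{7}$$

This function is increasing and $\lambda(p_r)=1$, so we may take $\lambda=\lambda(p_+)$.

*Part 3:* Consider the family of systems in which the perturbation is a mixture, all views of a leaf coincide, and $R_x=M_x$. We show that it is reducible, with $\beta=5$.

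Let $v_1$ be the top vertex of the twig $X$. Since $|X|\ge5$, there is a directed path $v_1,v_2,v_3$ of non-leaf vertices. Choose leaves $a,b$ below different children of $v_3$. Choose $c$ below the other child of $v_2$, and $c'$ below the other child of $v_1$.

Apply Lemma 3 to the pairs $(a,b)$, $(a,c)$ and $(a,c')$. Relabel the states at $v_3,v_2,v_1$ in the second system so that the three permutations become the identity. This preserves its law and its membership of the family. The matrices $M_{12}$ and $M_{23}$ on our path then also agree in the two systems up to $O(\delta)$, since

$$M_{12}=Q_{v_1a}Q_{v_2a}^{-1},\qquad M_{23}=Q_{v_2a}Q_{v_3a}^{-1}.$$

Using the matrices of the first system, define

$$G_s(t,j):=\frac{M_{12}(s,j)\,M_{23}(j,t)}{(M_{12}M_{23})(s,t)}.$$

This is the reference probability of state $j$ at $v_2$, given $s$ at $v_1$ and $t$ at $v_3$. The matrix $G_s$ is stochastic, and $G_s^{-1}=O(1)$ by regularity.

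Apply the following linear map to both laws. Sum out the leaves of $X$ other than $a,b,c,c'$. At these four leaves apply the first system's matrices $Q_{v_3a}^{-1},Q_{v_3b}^{-1},Q_{v_2c}^{-1},Q_{v_1c'}^{-1}$. Then send

$$\mathbf e_t\otimes\mathbf e_{t'}\otimes\mathbf e_j\otimes\mathbf e_s\ \longmapsto\ \begin{cases}\mathbf e_t,&t=t',\\ G_s^{-1}(j,\cdot),&t\ne t'.\end{cases}$$

This map preserves total mass and has norm $O(1)$.

In either system, fix the hidden state, so that $Y$ is a Markov process. Condition on $Y_{v_1}=s$ and $Y_{v_3}=t$. After the four inverses are applied, the four leaves have a product measure. Its factors each sum to 1, and they equal

$$A=\mathbf e_t+O(\delta),\qquad B=\mathbf e_t+O(\delta),\qquad G_s(t,\cdot)+O(\delta),\qquad \mathbf e_s+O(\delta).$$

Put $\mu=1-\sum_jA(j)B(j)$, so that $\mu=O(\delta)$. The first case of the map contributes $(1-\mu)\mathbf e_t+O(\delta^2)$, and the second contributes $\mu(\mathbf e_t+O(\delta))$. The output is therefore $\mathbf e_t+O(\delta^2)$.

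Replace $X$ by a leaf $x$, and let $N_x(z)$ be the expected output given the pair $z$ at the parent of $v_1$. Let $M_x=R_x$ be the product of that system's three reference matrices from this parent down to $v_3$. Then

$$N_x(z)=\mathbb P(Y_{v_3}=\cdot\mid z)+O(\delta^2)=M_x(y,\cdot)+O(\delta^2).$$

So (1) holds, the family is reducible, and Corollary 1 applies. □

## 3 Failure above the threshold

Let $\mathcal B_1$ be a single edge directed from a top vertex to a leaf. Let $\mathcal B_{h+1}$ be an edge with two copies of $\mathcal B_h$ attached at its lower end. Give every edge the $N_r$ matrix $M$ with mutation probability $p$. Let $L_h(\mathbf e_s)$ be the leaf distribution of $\mathcal B_h$ given state $s$ at the top, and extend $L_h$ linearly to $\mathbb R^S$.

Fix $\varepsilon>0$. A real vector $x$ with sum 1 is *attainable from $s$ at depth $h$* if some $\varepsilon$-perturbation of $\mathcal B_h$ has leaf distribution $L_h(x)$. Here the top vertex has state $s$ and a possibly random hidden state, and no root condition is imposed. Tossing a hidden coin shows that the attainable vectors form a convex set. At depth 1, every $x$ sufficiently close to $\mathbf e_s$ is attainable.

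**Lemma 4** *Suppose that $x_t$ is attainable from $t$ at depth $h$, for each $t\in S$, and that*

$$\sum_tM(s,t)\,x_t\otimes x_t=\mathrm{diag}(xM). \tag{8}$$

*Then $x$ is attainable from $s$ at depth $h+1$.*

*Proof:* Leave the top edge unperturbed. If its lower end has state $t$, run independent copies of the process attaining $x_t$ on the two subtrees. By (8), the leaf distribution is $\sum_j(xM)(j)\,L_h(\mathbf e_j)\otimes L_h(\mathbf e_j)=L_{h+1}(x)$. □

**Theorem 2** *Let $p_r<p<(r-1)/r$. There is an $f_0=f_0(r,p)>0$ such that, for every $\varepsilon>0$, some $\varepsilon$-perturbation of the $N_r$ model on $T$ has exactly the leaf distribution of the unperturbed $N_r$ model on $T'$, in each of the following cases. In each case $h$ is a suitable integer depending only on $r,p,\varepsilon$.*

1. *$T$ and $T'$ arise from the quartet trees $12|34$ and $13|24$ by replacing each pendant edge with $\mathcal B_h$, and the central edge has mutation probability $f\in(0,f_0]$.*
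2. *$r=2$, every edge has mutation probability $p$, and $T$ and $T'$ arise in the same way from any two fully resolved trees on a common set of at least four leaves.*

**Proof of Theorem 2** We use $\kappa$, $\theta$ and $\lambda=\lambda(p)>1$ from (7). Root $T$ at an interior vertex of the tree from which it was built. Constants in this proof depend only on $r$ and $p$.

*Part 1:* Let $U$ be the space of vectors with sum zero, so that $\eta M=\theta\eta$ for $\eta\in U$. Put $g_s=\mathbf e_s-\kappa^{-2}\sum_{t\ne s}\mathbf e_t$. Let $|\cdot|_s$ be the norm on $U$ whose unit ball is the convex hull of $\pm\kappa g_s$ and all the vectors $\mathbf e_i-\mathbf e_j$.

**Claim:** *There is a $\gamma_0>0$, independent of $\varepsilon$, with the following property. For large enough $h$, the vector $\mathbf e_s+\eta$ is attainable from $s$ at depth $h$ whenever $|\eta|_s\le\gamma_0$.*

We first solve (8) to first order. Write $m=M(s,\cdot)$, and note that $m(t)\ge p/\kappa^2$ for all $t$. A *flow for $\eta$* is an antisymmetric matrix $F$ with

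$$\sum_jF(t,j)=-\tfrac12\theta\,\eta(t)\qquad(t\in S). \tag{9}$$

Given $F$, let $\eta_t\in U$ have coordinates $\eta_t(j)=F(t,j)/m(t)$ for $j\ne t$. We show that the flow can be chosen so that

$$|\eta_t|_t\le\mu|\eta|_s\quad\text{for all }t,\qquad\text{where }\mu:=\max\{1/\lambda,\,1/2\}<1. \tag{10}$$

By convexity and symmetry, two cases suffice. Entries of $F$ not determined below, directly or by antisymmetry, are zero.

- If $\eta=\mathbf e_i-\mathbf e_j$, set $F(i,j)$, and all $F(i,t)$ and $F(t,j)$ with $t\notin\{i,j\}$, equal to $-\theta/(2\kappa^2)$. Then
$$\eta_i=\frac{\theta g_i}{2m(i)},\qquad\eta_j=-\frac{\theta g_j}{2m(j)},\qquad\eta_t=\frac{\theta(\mathbf e_i-\mathbf e_j)}{2\kappa^2m(t)}.$$
In the respective norms, each has size at most $\kappa\theta/(2p)=1/\lambda$.
- If $\eta=\kappa g_s$, set $F(t,s)=\theta/(2\kappa)$ for $t\ne s$. Then $\eta_t=(\mathbf e_s-\mathbf e_t)/\lambda$ for $t\ne s$. Also $\eta_s=\theta\kappa g_s/(2(1-p))$, which has norm at most $1/2$.

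This proves (10). We next correct the solution so that (8) holds exactly. Let $\gamma=|\eta|_s$ be small, and put $y=(\mathbf e_s+\eta)M=m+\theta\eta$. This is a positive probability vector.

The matrix $\Omega(t,j)=F(t,j)/\sqrt{m(t)m(j)}$ is antisymmetric and is $O(\gamma)$. By (9), $e^{\Omega}\sqrt y=\sqrt m+O(\gamma^2)$, where square roots are taken coordinatewise. Both $e^\Omega\sqrt y$ and $\sqrt m$ are Euclidean unit vectors. A further rotation of size $O(\gamma^2)$ therefore gives an orthogonal matrix

$$W=I+\Omega+O(\gamma^2)\qquad\text{with}\qquad W\sqrt y=\sqrt m.$$

Set $x_t(j)=W(t,j)\sqrt{y(j)/m(t)}$. Each $x_t$ sums to 1, and orthogonality of $W$ gives (8) with $x=\mathbf e_s+\eta$. Also $x_t=\mathbf e_t+\eta_t+O(\gamma^2)$.

So there are $\gamma_0>0$ and $\mu'<1$ such that $|x_t-\mathbf e_t|_t\le\mu'\gamma$ whenever $\gamma\le\gamma_0$. By Lemma 4, attaining the balls of radius $\gamma_0$ at depth $h$ reduces to attaining those of radius $(\mu')^{h-1}\gamma_0$ at depth 1. This is possible for large $h$, which proves the Claim.

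Let $J$ and $J'$ be the joint distributions of the states at the tops of the four copies of $\mathcal B_h$, under the unperturbed models on $T$ and $T'$. Then $J-J'=O(f)$. For $A\subseteq\{1,2,3,4\}$, let $J_A$ and $J'_A$ be the marginals. Define tensors $K_A$ recursively by $K_\emptyset=1$ and

$$\sum_{A\subseteq B}K_A\otimes J_{B\setminus A}=J'_B. \tag{11}$$

By induction, for nonempty $B$ we have $K_B=O(f)$, and summing $K_B$ over any one coordinate gives zero. Thus $K_B\in U^{\otimes B}$.

For small $f$ there are random vectors $\eta_1,\dots,\eta_4\in U$, of size at most $\gamma_0$ in every norm $|\cdot|_s$, such that

$$\mathbb E\bigotimes_{i\in A}\eta_i=K_A\qquad\text{for all }A.$$

To construct them, fix a basis of $U$ consisting of vectors this small. Given a nonempty set $A$ and basis vectors $u_i$ for $i\in A$, put $\eta_i=\pm u_i$ on $A$ and $\eta_i=0$ elsewhere. Choose the signs uniformly, subject to a prescribed product. Among the moments indexed by nonempty sets, only the one indexed by $A$ is nonzero, and it equals $\pm\bigotimes_{i\in A}u_i$. Mixing these distributions with the zero choice realizes every sufficiently small family $(K_A)$. This determines $f_0$, independently of $\varepsilon$.

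Draw $(\eta_1,\dots,\eta_4)$ at the root, independently of the root state, and keep it in the hidden state. Leave the central edge unperturbed. If the $i$th copy of $\mathcal B_h$ has state $s$ at its top, let it attain $\mathbf e_s+\eta_i$. By (11) with $B=\{1,2,3,4\}$, the leaf distribution is $L_h^{\otimes4}(J')$. This is the $N_r$ distribution on $T'$.

*Part 2:* Take $S=\{+1,-1\}$, and identify a vector $x$ of sum 1 with its mean $x(+1)-x(-1)$. A number $\xi$ is attainable from $+1$ exactly when $-\xi$ is attainable from $-1$, so we consider attainability from $+1$.

Put $q=1-p$ and $c=\sqrt{q/p}>1$. By Lemma 4, if $a$ and $b$ are attainable and $qa^2+pb^2=1$, then $(qa-pb)/\theta$ is attainable at the next depth. For $0<\psi\le\pi/2$, let

$$I(\psi):=[\cos\psi-c\sin\psi,\ \cos\psi+c\sin\psi].$$

The numbers $a=\cos\psi\mp c^{-1}\sin\psi$ and $b=\cos\psi\pm c\sin\psi$ lie in $I(\psi)$, and direct calculation gives

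$$qa^2+pb^2=1,\qquad\frac{qa-pb}{\theta}=\cos\psi\mp\lambda c\sin\psi.$$

So if $I(\psi)$ is attainable, then at the next depth so is the interval with the same centre and $\lambda$ times the width.

Some $I(\psi_0)$ with $\psi_0>0$ is attainable at depth 1. The endpoints of $I(\psi)$ are $(1+c)$-Lipschitz in $\psi$. Each further level therefore lets us increase $\psi$ by any amount up to $(\lambda-1)c\sin\psi_0/(1+c)$. At some depth $h$ we reach $I(\pi/2)=[-c,c]$, which contains both $+1$ and $-1$. Thus $\mathcal B_h$ can imitate either top state exactly, whatever its true top state is.

At the root of $T$, draw a fictitious realization of the $N_2$ model on $T'$ and keep it in the hidden state. Let each copy of $\mathcal B_h$ imitate the state at its top in this realization. The leaves then have the $N_2$ distribution on $T'$. □

**Corollary 2**

1. *$N_2[p_-,p_+]$ is stable if and only if $p_+<1/4$.*
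2. *For every $r\ge2$, the set $N_r[p_-,p_+]$ is stable if $p_+<p_r$, and is not stable if $p_+>p_r$ and $p_-\le f_0(r,p_+)$.*

*Proof:* No method can converge to two different trees on the same distribution. So Theorems 1 and 2 give everything except the case $r=2$, $p_+=1/4$. In that case, given a small $\varepsilon$, apply Theorem 2(2) with $p=1/4+\varepsilon/4$ and tolerance $\varepsilon/2$. Both resulting processes are $\varepsilon$-perturbations of references with $p(e)=1/4$ on every edge. □

## 4 Remarks

Consider two states and a constant mutation probability $p$, as in the closing discussion of [17]. If the model is exact, the tree can be recovered for every $p\in(0,1/2)$. If the model may be wrong by an amount that does not shrink with the tree, the range is exactly $(0,1/4)$. Above $1/4$, every method that is consistent under $N_2$, including maximum likelihood, can be made to converge to a wrong tree. The processes that achieve this alter the substitution probabilities only on pendant edges.

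The threshold differs from the one that governs sequence length [3], [11] and the estimation of root states from noisy leaves [8]. That transition occurs at $2\theta^2=1$, which is $p\approx0.146$ for two states. For $0.147<p<1/4$, the leaves of a deep balanced tree carry vanishing information about the root state [5], and yet the tree itself is stably determined.

The value $p_r$ is characterized by $(r-1)(1-p)/p=1+2\sqrt{r-1}$. This is also the uniqueness threshold of the ferromagnetic Potts model on the binary tree [7]. Our proofs do not use this fact, and a direct explanation would be of interest.

Theorem 1(3) shows that the failure in Theorem 2 needs hidden states that change along the tree. Sufficiently small differences between sites, however many site classes there are, cannot cause it.

We have not shown that parsimony, compatibility or likelihood is consistent in the ranges of Theorem 1. The method of Corollary 1 is not efficient, our bound on its sequence length is exponential in $n$, and we have not computed $\varepsilon$. For $r\ge3$ we also leave open the boundary case $p_+=p_r$, and whether the one short edge in Theorem 2(1) is needed.
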